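# How Many Servers Separate a Batch Arrival Queue from Its Storage Process?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daw, Hampshire, and Pender proved that a multi-server queue with large batch arrivals converges, at each fixed time, to a storage process. We strengthen this limit to a non-asymptotic bound. For i.i.d. service times and any arrival stream independent of them, the excess of the $N$-server queue over $N$ equals the excess of a storage process over a random capacity. In every moment, this capacity is within order $\sqrt N$ of $N$. The order is optimal, the bound is uniform over arrival streams, and it is uniform in time whenever the mean service time is finite. For increasing convex Lipschitz costs, we also show that the first-order error cancels.

We apply these results in steady state, for Poisson epochs, finite-mean service, and batches of size $nM$ up to rounding, where $\mathrm E M^2<\infty$. At a fixed arrival rate, and for almost every target on the fraction of customers who wait, storage process staffing is within a bounded number of servers of optimal as $n\to\infty$. When the arrival rate also grows, we extend the batch-and-rate limit from exponential to general service.

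## 1. Introduction

*A limit theorem says that an approximation is eventually right. A manager needs to know by how many people it is wrong.* When customers arrive in batches of size proportional to $n$, Daw, Hampshire, and Pender (2019), henceforth DHP, showed that the appropriate approximation is a storage process. Their Theorem 2 states that the $G_t^{B(n)}/GI/cn$ queue length, divided by $n$, converges in distribution to such a process at each fixed time. One can therefore choose a capacity $c$ for the storage process and hire $cn$ servers.

That theorem does not say how many servers this recommendation may miss by. Nor does it reach long horizons: DHP justify steady-state staffing only for exponential service. The obstacle is that service randomness accumulates during a busy period, so over general arrival streams the distance between the two processes is not bounded uniformly in time.

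We avoid this obstacle by measuring the error in servers rather than in customers. On that scale the error does not accumulate, even in an overloaded system.

### 1.1. Contributions and Organization

There are three contributions.

i) **Service randomness is worth order $\sqrt N$ servers** (Theorem 1). The bound holds for every number of servers $N$ and every arrival stream independent of the service times. It implies DHP's Theorem 2, and with finite-mean service it is uniform in time.

ii) **On average, the first-order error cancels** (Theorem 2). For increasing convex Lipschitz costs, the error is at most a second difference of the storage cost curve. In the Poisson model of Section 5, this gives steady-state staffing within $O(1)$ servers of optimal for almost every target on the fraction of customers who wait (Theorem 3).

iii) **The batch-and-rate limit holds for every finite-mean service law** (Theorem 4). In the same Poisson model, the batch size and the arrival rate may diverge at any relative speed.

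Sections 2 and 3 give the literature and the model. Sections 4, 5, and 6 present the three contributions, and Section 7 concludes. Proofs are in the appendix.

## 2. Staffing Context and Literature Review

### 2.1. Many-Server Asymptotics with General Service

Our starting point, like DHP's, is the convolution equation of Reed (2009). The closest results to Theorem 1 are those of Puhalskii and Reed (2010). They prove fluid and $\sqrt N$-scale limits for general service and allow the fluid input to jump. Their theorems concern convergent sequences of inputs on bounded time intervals, whereas our bound holds for each input separately and on an unbounded horizon.

Steady-state work has concentrated on single arrivals in the regime of Halfin and Whitt (1981). Gamarnik and Goldberg (2013) prove tightness with $2+\epsilon$ service moments, and Li and Goldberg (2017) with $1+\epsilon$. Aghajani and Ramanan (2016) prove convergence with $3+\epsilon$ moments and smoothness conditions.

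We borrow several techniques. The hazard rate decomposition in Appendix A.2 is due to Krichagina and Puhalskii (1997), and Reed (2009) carried it over to finitely many servers. Our dyadic treatment of time averages is in the spirit of Gaposhkin (1977). Lemma 1 is the usual verification argument of optimal stopping, applied to Reed's equation.

### 2.2. Batch Arrivals and the Accuracy of First-Order Staffing

Jin, Pang, Pei, and Xu (2026) obtain steady-state Wasserstein rates for many-server queues with heavy-tailed batches. Their model is Markovian, and their steady-state argument requires abandonment. Bassamboo and Randhawa (2010) and Bassamboo, Randhawa, and Zeevi (2010) showed that first-order prescriptions can be much more accurate than the size of the fluctuations suggests, for exponential service and impatient customers. Theorem 3 exhibits this effect with batches, general service, and no abandonment. The lower bound in Theorem 2 is a general-service relative of the Jensen-type fluid bounds of Daw and Pender (2017).

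## 3. Model and Preliminaries

There are $N\ge1$ servers working first-come-first-served, with unlimited waiting space. Service times $S_j$ are i.i.d. copies of $S>0$, with distribution function $G$ and tail $\bar G=1-G$. When the mean is finite, we write $\mathrm ES=1/\mu$.

Initially, $N_0\le N$ customers are in service, with i.i.d. residual times of law $G_0$. The others arrive at times $0\le a_1\le a_2\le\cdots$. A batch is a group of equal $a_j$, and customers initially waiting form a batch at time $0$. Let $A(t)=\#\{j:a_j\le t\}<\infty$. The *input* $\mathcal I=(N_0,(a_j))$, the residual times, and the service times are independent. The input is otherwise arbitrary.

Let $Q_t$ be the number in system. The shot noise process and the storage process with capacity $c\in\mathbb R$ are
$$
Z_t=N_0\bar G_0(t)+\sum_{a_j\le t}\bar G(t-a_j),\qquad
\Psi^c_t=Z_t+\int_{[0,t]}(\Psi^c_{t-u}-c)^+\,dG(u).
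$$
The *excess* of the storage process is $X_t^c=\Psi_t^c-c$. The input stays fixed as $c$ varies.

In the large batch scaling, the $i$th batch has size $B_i(n)$, and $B_i(n)/n$ approximates a positive mark $M_i$. We write $\psi^c$ for the storage process whose jumps are the marks, and $x^c=\psi^c-c$. This is DHP's limit process.

Finally, fix $h>0$ with $\mathrm P(S\ge h)\ge1/2$, such as a median, and set
$$
\gamma_t=1+\frac{\mathrm E[S\wedge(t+h)]}{h}.
$$
This is finite for every $G$, and it is at most $\gamma_\infty=1+\mathrm ES/h$.

## 4. The Queue as a Storage Process with Random Capacity

### 4.1. Scaffolding from Optimal Stopping

Let $\sigma_0=0,\sigma_1,\dots$ be a random walk with step law $G$, independent of everything else. We write $\mathrm E_\sigma$ for expectation over this walk alone. Let $\mathcal T_t$ be the set of its stopping times $\kappa$ with $1\le\kappa\le\min\{k:\sigma_k>t\}$, and let $U(t)=\sum_{k\ge0}\mathrm P(\sigma_k\le t)<\infty$.

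**Lemma 1.** *For each locally bounded Borel function $z$, the equation $x(t)=z(t)+\int_{[0,t]}x(t-u)^+dG(u)$ has a unique locally bounded solution, given by*
$$
\mathsf X_t[z]=\max_{\kappa\in\mathcal T_t}\mathrm E_\sigma\sum_{k=0}^{\kappa-1}z(t-\sigma_k).
$$

Thus $\mathsf X_t$ is monotone, convex, positively homogeneous, and $U(t)$-Lipschitz in the supremum norm. In particular, $X_t^c=\mathsf X_t[Z-c]$ is convex in $c$, with slopes in $[-U(t),-1]$. There is therefore a unique real number $\hat N_t$ with
$$
Q_t-N=X_t^{\hat N_t}.
$$
We call $\hat N_t$ the *effective capacity* at time $t$.

### 4.2. A Uniform Bound for the General Multi-Server Queue

Our main result says that the effective capacity stays close to the true one.

**Theorem 1.** *There is a universal random variable $\zeta\ge0$, with all moments finite, such that for every $G$, $G_0$, input, $N\ge1$, and $t\ge0$,*
$$
\mathrm P\big(|\hat N_t-N|\ge y\,\big|\,\mathcal I\big)\le \mathrm P\big(\gamma_t^{3/2}\sqrt N\,\zeta\ge y\big),\qquad y\geq0.
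$$
*In particular, if $\mathrm ES<\infty$, then $\|\hat N_t-N\|_p\le\gamma_\infty^{3/2}\|\zeta\|_p\sqrt N$ for all $p\ge1$, all times, and all inputs.*

The order $\sqrt N$ is optimal for every non-deterministic $G$. Indeed, let a single batch of $N$ customers arrive to an empty system at time $0$. Then $Q_t$ is binomial with mean $\Psi^N_t$, so
$$
\|\hat N_t-N\|_2\ge\sqrt{NG(t)\bar G(t)}\,/\,U(t).
$$

To recover DHP's Theorem 2, couple the batches so that $B_i(n)/n\to M_i$ almost surely. Then use $|Q_t-\Psi_t^N|\le U(t)|\hat N_t-N|$ and the Lipschitz property of $\mathsf X_t$. For stable stationary input, we obtain a rate that holds uniformly in time.

**Corollary 1.** *Suppose the system starts empty, $\mathrm ES<\infty$, and the batch epochs are stationary and ergodic with rate $\lambda$. Let the pairs $(M_i,B_i(n))$ be i.i.d. and independent of the epochs, with $e_n=\mathrm E|B_1(n)/n-M_1|\to0$. If $N=\lceil cn\rceil$ and $c\mu>\lambda\mathrm EM_1$, then*
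$$
\lim_{y\to\infty}\limsup_{n\to\infty}\ \sup_{t\ge0}\ \mathrm P\Big(\big|Q_t/n-\psi_t^c\big|>y\,(n^{-1/2}+e_n)\Big)=0.
$$

Theorem 1 also controls DHP's staffing criterion, the exceedance probability, with no stability assumption.

**Corollary 2.** *Let $\Pi_t(c)=\mathrm P(\Psi_t^c\ge c)$ and $\Delta=\gamma_t^{3/2}\sqrt N\zeta$. Then*
$$
\mathrm E\,\Pi_t(N+\Delta)\le\mathrm P(Q_t\ge N)\le\mathrm E\,\Pi_t(N-\Delta).
$$

## 5. Staffing for Large Batches: From Square Root Error to Bounded Error

Corollary 2 allows the whole capacity error to point in one direction. For convex costs, the two directions can be played against each other. Write $\nabla^2_\epsilon F(c)=F(c+\epsilon)+F(c-\epsilon)-2F(c)$.

**Theorem 2.** *Suppose $\mathrm EA(t)<\infty$. Let $f$ be nondecreasing, convex, and Lipschitz, and let $F_t(c)=\mathrm Ef(X_t^c)$. With $\Delta=\gamma_t^{3/2}\sqrt N\zeta$,*
$$
0\le \mathrm Ef(Q_t-N)-F_t(N)\le\mathrm E\big[\nabla^2_\Delta F_t(N)\big].
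$$

Take $f(x)=x^+$, so that the cost is the mean number waiting. In the large batch scaling, a smooth cost curve has curvature of order $1/n$, while $\Delta^2$ has order $n$. The error is then a bounded number of customers.

Some regularity of the curve is needed for this. In the example after Theorem 1, suppose $N$ is even and $G(t)=1/2$, and add a batch of size $N/2$ at time $t$. Then $X_t^N=0$, but $\mathrm E(Q_t-N)^+\sim\sqrt{N/(8\pi)}$. However, the curve is convex, so it has the required regularity almost everywhere. We now use this in steady state.

**Assumption P.** *Epochs are Poisson with rate $\lambda$, and $\mathrm ES<\infty$. The pairs $(M_i,B_i(n))$ are i.i.d. copies of $(M,B)$, independent of the epochs. The law of $M$ does not depend on $n$, $\mathrm EM^2<\infty$, and $|B-nM|\le1$.*

This covers constant batches, as well as the geometric batches $\lceil nM\rceil$ obtained from exponential marks. Variables without a time index are in steady state, meaning the limit from an empty start (see Appendix B.2).

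Let $c_0=\lambda\mathrm EM/\mu$ and $y^-=\max(-y,0)$. Since Poisson arrivals see time averages, the fraction of customers who wait, and its storage counterpart for $c>c_0$, are
$$
\mathcal P_n(N)=\frac{\mathrm E\big(B-(Q-N)^-\big)^+}{\mathrm EB},\qquad
\mathcal P(c)=\frac{\mathrm E\big(M-(x^c)^-\big)^+}{\mathrm EM}.
$$
Here $(M,B)$ is independent of the system. The optimal staffing for a target $\alpha$ is $N_n(\alpha)=\min\{N:\mathcal P_n(N)\le\alpha\}$.

**Theorem 3.** *Under Assumption P, fix $\lambda$ and let $n\to\infty$.*

*(i) The error $\mathcal P_n(\lceil cn\rceil)-\mathcal P(c)$ is $O(n^{-1/2})$ for every $c>c_0$, and $O(n^{-1})$ for Lebesgue-almost every $c>c_0$.*

*(ii) For Lebesgue-almost every $\alpha\in(0,1)$, the equation $\mathcal P(c)=\alpha$ has a unique solution $c_\alpha$, and*
$$
N_n(\alpha)=c_\alpha n+O(1).
$$

The implied constants may depend on the model and on $c$ or $\alpha$. For these targets, no square root correction to storage staffing is needed, whatever the finite-mean service law.

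## 6. Large Batches and Large Arrival Rates under General Service

DHP's Theorem 4 lets the batch size and the arrival rate grow together, for exponential service and constant batches. Safety staffing then has order $n\sqrt\lambda$. The error in Theorem 1 has the smaller order $\sqrt{n\lambda}$, which allows us to remove the exponential assumption.

Let $W$ be a two-sided Brownian motion. For $\beta>0$, define
$$
\mathcal Z(s)=\sqrt{\mathrm EM^2}\int_{-\infty}^s\bar G(s-u)\,dW_u,\qquad
\chi^\beta=\sup_\kappa\mathrm E_\sigma\sum_{k=0}^{\kappa-1}\big(\mathcal Z(-\sigma_k)-\beta\big).
$$
We use a measurable version of $\mathcal Z$, and the supremum is over bounded stopping times $\kappa\ge1$ of the walk.

**Theorem 4.** *Under Assumption P, let $n\to\infty$ and $\lambda\to\infty$ at any relative speed, with $N=\lambda\mathrm EB/\mu+(\beta+o(1))n\sqrt\lambda$ and $\beta>0$. Then $\chi^\beta$ is almost surely finite, and in steady state*
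$$
\frac{Q-N}{n\sqrt\lambda}\Longrightarrow\chi^\beta,\qquad
\mathrm P(Q\ge N)\longrightarrow\mathrm P(\chi^\beta\ge0)\in(0,1).
$$

## 7. Discussion and Conclusion

The storage process keeps the arrival pattern and averages out the service times. We have shown that, with finite-mean service, this averaging costs order $\sqrt N$ servers for any independent arrival pattern and at any time. For steady-state staffing under Assumption P, it costs only a bounded number of servers at almost every target.

Several questions remain. We have not optimized the constants. The $O(1)$ guarantee concerns the fraction of customers who wait, and we have not proved it for the exceedance probability. It would also be useful to find conditions on the marks that rule out exceptional targets.

## Appendix A. Proofs of the Uniform Bounds

We write $t_k=t-\sigma_k$. Functions of time defined on $[0,\infty)$ are extended by zero to negative times. Constants $C_p$ depend only on $p$ and may change from line to line.

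### A.1. Proof of Lemma 1, and Two Consequences

The $k$th iterate of the map $x\mapsto z+x^+*G$ has Lipschitz constant at most $\mathrm P(\sigma_k\le t)$ in the supremum norm on $[0,t]$. These constants are summable, which gives existence and uniqueness.

On $\{k<\kappa\}$, the equation reads $z(t_k)=x(t_k)-\mathrm E_\sigma[x(t_{k+1})^+\mid\sigma_0,\dots,\sigma_k]$. Summing over $k$ gives, for every $\kappa\in\mathcal T_t$,
$$
x(t)=\mathrm E_\sigma\Big[\sum_{k<\kappa}z(t_k)+\sum_{1\le k<\kappa}x(t_k)^-+x(t_\kappa)^+\Big].\tag{1}
$$
The last two terms are nonnegative. Both vanish for $\kappa^*=\min\{k\ge1:x(t_k)\le0\}$. ∎

*Reed's equation.* Let $\tau_j$ and $d_j=\tau_j+S_j$ be the start and end of customer $j$'s service. Put
$$
\xi_j(s)=G(s-\tau_j)-\mathbf 1\{d_j\le s\}=\mathbf 1\{\tau_j\le s<d_j\}-\mathbf 1\{\tau_j\le s\}\bar G(s-\tau_j).
$$
Let $\xi'=\sum_{j\ge1}\xi_j$. Let $\xi^0(s)$ be the number of the $N_0$ initial customers still present, minus $N_0\bar G_0(s)$, and set $\xi=\xi^0+\xi'$.

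We have $(Q_s-N)^+=\sum_j\mathbf 1\{a_j\le s<\tau_j\}$. Its convolution with $dG$ is $\sum_j[G(s-a_j)-G(s-\tau_j)]$, and adding $Z_s+\xi(s)$ gives $Q_s$. Hence
$$
Q_t-N=\mathsf X_t[Z+\xi-N].\tag{2}
$$

*A single-server bound.* If $N_0=0$, then $Z=A-A*G$. When $\mathrm ES<\infty$, telescoping and Wald's identity give
$$
\mathrm E_\sigma\sum_{k<\kappa}Z_{t_k}=\mathrm E_\sigma[A(t)-A(t_\kappa)],\qquad
X_t^c\le V_t^c:=\sup_{u\ge0}\{A(t)-A(t-u)-c\mu u\}.\tag{3}
$$

### A.2. Proof of Theorem 1

Condition on the input, discard arrivals after $t$, and choose the time unit so that $h=1$. Replacing $S$ by $S\wedge(t+1)$ changes neither $Q$ nor $X^c$ on $[0,t]$. We may thus assume $1+\mathrm ES=\gamma_t=:\gamma$. Fix an even integer $p\ge2$.

For a nonnegative sequence $(v_i)_{i\ge0}$, let
$$
\operatorname{Av}(v)=\sup_{m\ge1}\frac1m\sum_{i<m}v_i.
$$
This functional is sublinear, and it is at most twice the supremum over dyadic $m=1,2,4,\dots$. Let $I_i=(t-i-1,t-i]$ and $\xi_i^*=\sup_{s\in I_i}|\xi(s)|$.

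**Step 1: From noise to capacity.** Fix $\kappa\in\mathcal T_t$, and let $k_i=\min\{k:\sigma_k\ge i\}$. The points $t_k$ with $k<\kappa$ can visit $I_i$ only if $\kappa>k_i$. This event is known at step $k_i$, and it implies $\sigma_\kappa>i$. Each step from $I_i$ leaves it for good with probability at least $1/2$. The expected number of visits is therefore at most $2\mathrm P_\sigma(\sigma_\kappa>i)$.

These bounds are nonincreasing in $i$. Summation by parts and Wald's identity give
$$
\mathrm E_\sigma\sum_{k<\kappa}|\xi(t_k)|\le2\operatorname{Av}(\xi^*)(1+\mathrm E_\sigma\sigma_\kappa)\le\Theta\,\mathrm E_\sigma\kappa,\qquad\Theta=2\gamma\operatorname{Av}(\xi^*).
$$
By (2) and Lemma 1, $X_t^{N+\Theta}\le Q_t-N\le X_t^{N-\Theta}$. Thus $|\hat N_t-N|\le\Theta$.

It remains to prove
$$
\|\operatorname{Av}(\xi^*)\|_p\le C_p\sqrt{\gamma N}.\tag{4}
$$
Given (4), Markov's inequality yields the theorem with $\mathrm P(\zeta\ge y)=\inf_p\min\{1,(2C_p/y)^p\}$, where the infimum is over even $p$.

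The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|\sup_s|\xi^0(s)|\|_p\le C_p\sqrt N$. Also,
$$
\xi_i^*\le\sup_s|\xi^0(s)|+|\xi'(t-i)|+2o_i,\qquad o_i=\sup_{s\in I_i}|\xi'(s)-\xi'(t-i-1)|.
$$
Steps 3 and 4 treat the last two terms.

**Step 2: Martingale tools.** Let $\mathcal F_j$ be generated by the initial residual times and $S_1,\dots,S_j$, and write $\mathrm E_j$ for conditional expectation given $\mathcal F_j$. The start times are nondecreasing, and $\tau_j$ is $\mathcal F_{j-1}$-measurable.

We use two inequalities from Burkholder (1973). For $y_j\ge0$ and $q\ge1$,
$$
\Big\|\sum_j\mathrm E_{j-1}y_j\Big\|_q\le C_q\Big\|\sum_jy_j\Big\|_q.\tag{5}
$$
For martingale differences $D_j$,
$$
\mathrm E\max_k\Big|\sum_{j\le k}D_j\Big|^p\le C_p\,\mathrm E\Big[\Big(\sum_j\mathrm E_{j-1}D_j^2\Big)^{p/2}+\sum_j|D_j|^p\Big].\tag{6}
$$
Together they show that, if $(y_j)$ is adapted and $\sum_jy_j^2\le N$, then
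$$
\mathrm E\max_k\Big|\sum_{j\le k}(y_j-\mathrm E_{j-1}y_j)\Big|^p\le C_pN^{p/2-1}\,\mathrm E\sum_jy_j^2.\tag{7}
$$

Let $K(I)$ count the service starts in $I$, and let $K(s)=K((-\infty,s])$. A customer who starts in $I=(s,s+1]$ and has $S_j\ge1$ is in service at time $s+1$. Hence
$$
\sum_j\mathbf 1\{\tau_j\in I,\ S_j\ge1\}\le N.\tag{8}
$$
Since $\mathrm P(S\ge1)\ge1/2$, this gives $\mathrm EK(I)\le2N$. With (5), it gives $\|K(I)\|_q\le C_qN$.

We also need an *averaging principle*. Suppose $\mathcal H_0\supset\mathcal H_1\supset\cdots$ and $v_i\ge0$ is $\mathcal H_i$-measurable. Then
$$
\mathrm E[v_i\mid\mathcal H_{i+1}]\le a\ \text{ and }\ \|v_i\|_p\le a\ \text{ for all }i
\quad\Longrightarrow\quad\|\operatorname{Av}(v)\|_p\le C_pa.\tag{9}
$$
Indeed, the variables $v_i-\mathrm E[v_i\mid\mathcal H_{i+1}]$ are martingale differences when read in decreasing order of $i$. By (6), their average over $i<m$ has $L^p$ norm at most $C_pa/\sqrt m$. These bounds are summable over dyadic $m$.

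**Step 3: The grid points.** Let $w_m=\mathrm E[((S+1)\wedge m)^2]/m$. Then $m\bar G(m)\le w_m$. Summing two geometric series gives
$$
\sum_{m\text{ dyadic}}w_m\le4\gamma.\tag{10}
$$
Fix a dyadic $m$, and let $s_i=t-i$ for $i<m$. Call customer $j$ *old* if $\tau_j\le t-2m$, and *young* otherwise. The old customers form an initial segment of the indices. Let $\xi^{\rm old}$ be the sum of their $\xi_j$.

For every $m$, we have $|\xi^{\rm old}(t)|\le T:=\max_k|\sum_{j\le k}\xi_j(t)|$. Applying (7) with $y_j=\mathbf 1\{\tau_j\le t<d_j\}$ gives $\|T\|_p\le C_p\sqrt N$.

Next, $\xi^{\rm old}(s_i)-\xi^{\rm old}(t)$ is the compensated sum of $y_j=\mathbf 1\{j\text{ old},\ s_i<d_j\le t\}$. All customers counted here are in service at $s_i$, so $\sum_jy_j^2\le N$. Grouping them by the interval $I_a$ in which they start,
$$
\mathrm E\sum_jy_j^2\le2N\sum_{a\ge2m}\mathrm P(a-m<S<a+1)\le2N(m+1)\bar G(m)\le4Nw_m.
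$$
By (7) and Minkowski's inequality, $R_m=\frac1m\sum_{i<m}|\xi^{\rm old}(s_i)-\xi^{\rm old}(t)|$ satisfies $\mathrm ER_m^p\le C_pN^{p/2}w_m$.

For the young customers, let $\phi(x)=\sqrt{N+x^2}$ and $\xi_{<j}=\sum_{1\le k<j}\xi_k$. We have $|\phi'|\le1$ and $\phi''\le N^{-1/2}$. Adding the young customers one at a time gives
$$
|\xi'(s)|\le\sqrt N+|\xi^{\rm old}(s)|+\sum_{j\text{ young}}\phi'(\xi_{<j}(s))\,\xi_j(s)+\frac1{2\sqrt N}\sum_j\xi_j(s)^2.
$$
Moreover, $\xi_j(s)^2\le|\xi_j(s)|\le2\cdot\mathbf 1\{\tau_j\le s<d_j\}-\xi_j(s)$. So the last term is at most $\sqrt N+|\xi'(s)|/2$. Averaging over $s=s_i$ yields
$$
\frac1{2m}\sum_{i<m}|\xi'(s_i)|\le2\sqrt N+T+R_m+|L_m|,
$$
where $L_m$ is the compensated sum of
$$
y_j=\mathbf 1\{j\text{ young}\}\,\frac1m\sum_{i<m}\phi'(\xi_{<j}(s_i))\,\mathbf 1\{\tau_j\le s_i<d_j\}.
$$
These variables satisfy $\sum_j|y_j|\le N$ and
$$
|y_j|\le\mathbf 1\{t-2m<\tau_j\le t\}\,\frac{(S_j+1)\wedge m}{m}.
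$$
Thus $\sum_jy_j^2\le N$ and $\mathrm E\sum_jy_j^2\le4Nw_m$. By (7), $\mathrm E|L_m|^p\le C_pN^{p/2}w_m$.

We bound the suprema of $R_m^p$ and $|L_m|^p$ over dyadic $m$ by their sums, and apply (10). This gives
$$
\big\|\operatorname{Av}\big((|\xi'(t-i)|)_i\big)\big\|_p\le C_p\gamma^{1/p}\sqrt N.
$$

**Step 4: Between the grid points.** Let $g(x)=\mathrm P(S\ge x)$, and let $\Lambda(dx)=G(dx)/g(x)$ on $\{g>0\}$. Define
$$
H_j(s)=\mathbf 1\{d_j\le s\}-\int_{(0,s-\tau_j]}\mathbf 1\{S_j\ge x\}\,\Lambda(dx),\qquad
J_x(u)=\sum_{\tau_j\le u}\big(\mathbf 1\{S_j\ge x\}-g(x)\big).
$$
With $H=\sum_jH_j$, direct substitution gives
$$
-\xi'(s)=H(s)+\int J_x(s-x)\,\Lambda(dx).
$$
Hence $o_i\le v_i^H+\int v_i^x\,\Lambda(dx)$. Here $v_i^H$ and $v_i^x$ are defined like $o_i$, with $H$ and $J_x(\cdot-x)$ in place of $\xi'$.

*The terms $v_i^x$.* Each $K(u)$ is an $(\mathcal F_j)$-stopping time. Let $\mathcal H_i=\mathcal F_{K(t-i-x)}$. Then $v_i^x$ is $\mathcal H_i$-measurable. It is bounded by the maximal absolute partial sum of the martingale differences
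$$
\mathbf 1\{\tau_j\in I_i-x\}\big(\mathbf 1\{S_j\ge x\}-g(x)\big).
$$
By (8), $\mathrm E[K(I_i-x)\mid\mathcal H_{i+1}]\le2N$. Doob's inequality then gives $\mathrm E[(v_i^x)^2\mid\mathcal H_{i+1}]\le8Ng(x)$, and (6) gives $\mathrm E(v_i^x)^p\le C_pN^{p/2}g(x)$.

By (9), $\|\operatorname{Av}(v^x)\|_p\le C_p\sqrt N\,g(x)^{1/p}$. Since $\mathrm P(g(S)\le u)\le u$,
$$
\int g^{1/p}\,d\Lambda=\mathrm E\,g(S)^{1/p-1}\le\int_0^1u^{1/p-1}\,du=p.
$$
Minkowski's inequality bounds the total contribution of these terms by $C_p\sqrt N$.

*The terms $v_i^H$.* Let $\mathcal G_s$ be generated by the initial residual times and all starts and departures up to time $s$. Let $\mathcal G_s^j$ be generated by the initial residual times, $(S_k)_{k\ne j}$, and the events $\{d_j\le u\}$ for $u\le s$.

We have $\mathcal G_s\subset\mathcal G_s^j$. Indeed, on $\{d_j\le s\}$ the value of $S_j$ is known, and on $\{d_j>s\}$ the history up to $s$ does not depend on that value.

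Given the other service and residual times, $\tau_j$ is constant and $H_j$ is a compensated single-jump process. Its predictable variation has increments at most those of its compensator (Fleming and Harrington 1991, Chapters 1–2). So $H_j$ is a right-continuous $(\mathcal G_s^j)$-martingale, and its increment over $I=(s,s+1]$ satisfies
$$
\mathrm E[H_j(I)^2\mid\mathcal G^j_s]\le\mathrm P(d_j\in I\mid\mathcal G_s^j).
$$
As $H_j$ is adapted to $(\mathcal G_s)$, it is also a $(\mathcal G_s)$-martingale. For $k<j$, the whole path of $H_k$ is $\mathcal G_s^j$-measurable, so $\mathrm E[H_k(I)H_j(I)\mid\mathcal G_s]=0$.

The number of departures in $I$ is at most $N+K(I)$. On $\{\tau_j>s\}$, the law of $S_j$ given $\mathcal G_s^j$ is $G$, so (8) gives $\mathrm E[K(I)\mid\mathcal G_s]\le2N$. By Doob's inequality,
$$
\mathrm E[(v_i^H)^2\mid\mathcal G_{t-i-1}]\le12N.
$$

For the $p$th moment, note that for any Borel set $E$ and integer $q\ge1$,
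$$
\mathrm E\Big(\int_E\mathbf 1\{S\ge x\}\Lambda(dx)\Big)^q\le q!\int_{x_1\le\dots\le x_q,\ x_k\in E}g(x_q)\prod_k\Lambda(dx_k)\le q!\,\mathrm P(S\in E).
$$
The last bound follows by integrating out $x_q,x_{q-1},\dots$ in turn. Thus the $(\mathcal F_j)$-martingale differences $H_j(I)$ satisfy $\mathrm E_{j-1}|H_j(I)|^q\le C_q\mathrm E_{j-1}\mathbf 1\{d_j\in I\}$.

Now (5), (6), and the bound on departures give $\|H(I)\|_p\le C_p\sqrt N$. Doob's inequality gives $\|v_i^H\|_p\le C_p\sqrt N$, and (9) applies with $\mathcal H_i=\mathcal G_{t-i}$.

We conclude that $\|\operatorname{Av}(o)\|_p\le C_p\sqrt N$. Together with Step 3, this proves (4). ∎

### A.3. Proofs of the Corollaries

*Corollary 1.* Extend the input to the whole line. Let $v_i$ be the sum of $|B_k(n)/n-M_k|$ over epochs in $(t-(i+1)/\mu,\,t-i/\mu]$. The maximal ergodic inequality gives $\mathrm P(\operatorname{Av}(v)>y)\le\lambda e_n/(\mu y)$.

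Let $Z^M$ be the shot noise of the marks. The identity in (3), applied to the batch errors, gives
$$
\mathrm E_\sigma\sum_{k<\kappa}|Z_{t_k}/n-Z^M_{t_k}|\le\operatorname{Av}(v)\,\mathrm E_\sigma[1+\mu\sigma_\kappa]\le2\operatorname{Av}(v)\,\mathrm E_\sigma\kappa.
$$
Hence $(Q_t-N)/n=x_t^{\tilde c}$ for some $\tilde c$ with $|\tilde c-\hat N_t/n|\le2\operatorname{Av}(v)$. By Theorem 1, $|\tilde c-c|/(n^{-1/2}+e_n)$ is tight, uniformly in $t$.

Choose $\eta>0$ with $(c-\eta)\mu>\lambda\mathrm EM_1$. On $\{|\tilde c-c|\le\eta\}$, convexity and $x_t^c\ge-c$ give
$$
|x_t^{\tilde c}-x_t^c|\le|\tilde c-c|\,(x_t^{c-\eta}+c)/\eta.
$$
By (3), $x_t^{c-\eta}$ is at most a stationary supremum, which is finite by the strong law of large numbers. ∎

*Corollary 2.* Let $\Gamma$ be the root of $c\mapsto X_t^c$, which is determined by the input. Then $\{\Psi_t^c\ge c\}=\{c\le\Gamma\}$ and $\{Q_t\ge N\}=\{\hat N_t\le\Gamma\}$. Apply Theorem 1 given the input, and take expectations. ∎

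## Appendix B. Proofs of the Staffing Results

### B.1. Proof of Theorem 2 and a Truncated Version

In steady state, capacities below the offered load have infinite cost, so we need a truncated version of Theorem 2. For $\delta\in(0,\infty]$, let $Y_s=X_s^{c_s}$, where $c_s$ is the point of $[N-\delta,N+\delta]$ nearest to $\hat N_s$.

**Lemma 2.** *In Theorem 2, suppose also that $N_0=0$, $\mathrm ES<\infty$, and $f$ is 1-Lipschitz. Let $0<\delta\le N$, $\Delta=\gamma_\infty^{3/2}\sqrt N\zeta$, and $\varepsilon=\mathrm P(\Delta\ge\delta)$. Then $\mathrm P(Y_t\ne Q_t-N)\le\varepsilon$, and for a universal constant $C$,*
$$
|\mathrm Ef(Y_t)-F_t(N)|\le\mathrm E\big[\nabla^2_{\Delta\wedge\delta}F_t(N)\big]+C\gamma_\infty N\sqrt\varepsilon\;\frac{\mathrm EV_t^{N-\delta}+N}{\delta}.
$$

*Proof of Theorem 2 and Lemma 2.* Condition on the input, take $h=1$, and normalize $f$ to be 1-Lipschitz. Theorem 2 corresponds to $\delta=\infty$.

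Write $x=X^N$ and $\Delta'=\Delta\wedge\delta$. Let $\kappa^*$ be the optimal stopping time for $x$ at time $t$, and let $\bar\kappa=\mathrm E_\sigma\kappa^*$. Define a residual $r$ by
$$
Y_s=Z_s+\xi(s)-N+r(s)+\int Y_{s-u}^+\,dG(u),
$$
and put $\bar r=\sup_{s\le t}\mathrm E|r(s)|$. If $\delta=\infty$, then $r=0$.

Suppose $0\le s\le t$, and $\ell\ge0$ is convex with $\ell(x_s)=0$. The map $\epsilon\mapsto\ell(X_s^{N+\epsilon})+\ell(X_s^{N-\epsilon})$ is nondecreasing on $[0,\infty)$. At $\epsilon=|c_s-N|$, it is at least $\ell(Y_s)$. Theorem 1 therefore gives
$$
\mathrm E\,\ell(Y_s)\le\mathrm E\big[\ell(X_s^{N+\Delta'})+\ell(X_s^{N-\Delta'})\big].\tag{11}
$$

For $s\ge0$, set $\ell_s(y)=y^-$ if $x_s>0$, and $\ell_s(y)=y^+$ otherwise. Set $\ell_s=0$ for $s<0$. We apply (1) to $Y$, to $X^{N\pm\epsilon}$, and to $x$, always with the same stopping time $\kappa^*$:
$$
Y_t-x_t=\mathrm E_\sigma\sum_{k<\kappa^*}(\xi+r)(t_k)+\mathrm E_\sigma\sum_{k=1}^{\kappa^*}\ell_{t_k}(Y_{t_k}),
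$$
$$
X_t^{N\pm\epsilon}-x_t=\mp\epsilon\bar\kappa+\mathrm E_\sigma\sum_{k=1}^{\kappa^*}\ell_{t_k}(X_{t_k}^{N\pm\epsilon}).
$$
The rule $\kappa^*$ does not depend on the service times, and $\mathrm E\xi(s)=0$. Taking expectations and using (11),
$$
-\bar r\bar\kappa\le\mathrm EY_t-x_t\le\mathrm E\big[X_t^{N+\Delta'}+X_t^{N-\Delta'}-2x_t\big]+\bar r\bar\kappa.
$$
Multiply by a subgradient $f'(x_t)\in[0,1]$. Then add (11) for $\ell(y)=f(y)-f(x_t)-f'(x_t)(y-x_t)\ge0$. This gives
$$
-\bar r\bar\kappa\le\mathrm Ef(Y_t)-f(x_t)\le\mathrm E\big[f(X_t^{N+\Delta'})+f(X_t^{N-\Delta'})-2f(x_t)\big]+\bar r\bar\kappa.\tag{12}
$$
Averaging over the input proves Theorem 2.

For Lemma 2, it remains to bound $\bar\kappa$ and $\bar r$. Lemma 1 gives $X_t^{N-\delta}\ge x_t+\delta\bar\kappa$. With (3) and $x_t\ge-N$, this yields $\bar\kappa\le(V_t^{N-\delta}+N)/\delta$.

For $c\ge0$, the function $K^c=A-(X^c)^+$ solves $K^c=\min\{A,\,c+K^c*G\}$. Picard iteration from zero shows that $K^c$ is nondecreasing. Consequently
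$$
\tfrac12\big(K^c(s)-K^c(s-1)\big)\le\int\big(K^c(s)-K^c(s-u)\big)\,dG(u)\le c.
$$
Let $b=Y^+-(Q-N)^+$. Then $b=K-\operatorname{median}(K,K^{N-\delta},K^{N+\delta})$. The last display and the moment bound following (8) give $\|b(s)-b(s-u)\|_2\le CN(1+u)$.

This difference vanishes unless truncation occurs at time $s$ or at time $s-u$, an event of probability at most $2\varepsilon$. Finally, (2) gives
$$
r(s)=(Q_s-N)^--Y_s^-+\int_{(0,\infty)}\big(b(s)-b(s-u)\big)\,dG(u).
$$
The difference of negative parts is at most $2N$ in absolute value, and it vanishes without truncation at $s$. By Cauchy–Schwarz, $\bar r\le C\gamma_\infty N\sqrt\varepsilon$. Substitute these bounds into (12) and average over the input. ∎

### B.2. The Steady State

Take a two-sided Poisson input, and start the system empty at time $-t$. Then $\tau_j$ is the maximum of $a_j$ and the $N$th largest departure time among earlier customers, when there are that many. By induction, adding earlier customers or removing servers can only delay departures. Hence $Q_0$ increases with $t$ to a limit $Q$, and $\mathcal P_n(N)$ is nonincreasing in $N$.

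The storage processes also increase with $t$. For $c>c_0$, their limit $x^c$ is stationary and solves the storage equation on the whole line. By (3), it is at most the stationary workload of a stable $M/G/1$ queue. That workload has finite mean because $\mathrm EM^2<\infty$. Taking expectations in the storage equation gives
$$
\mathrm E(x^c)^-=c-c_0.\tag{13}
$$
The same statements hold with batches in place of marks.

### B.3. Proof of Theorem 3

Let $\Phi_1(c)=\mathrm E(x^c+M)^+$ and $\Phi_2(c)=\mathrm E(x^c)^+$. Both are finite and convex on $(c_0,\infty)$, and $\mathcal P=(\Phi_1-\Phi_2)/\mathrm EM$. So $\mathcal P$ is locally Lipschitz. It is nonincreasing, tends to $1$ at $c_0$ by (13), and tends to $0$ at infinity because $x^c\to-\infty$.

Fix $c>c_0$, and choose $\eta>0$ with $\lambda(\mathrm EM+\eta)/\mu<c-2\eta$. Let $f_1(y)=\mathrm E(y+B)^+$ and $f_2(y)=y^+$. Let $F^{(i)}(y)=\mathrm Ef_i(X^y)$ be the steady-state storage costs for the actual batches.

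*Rounding.* Let $Z^M$ and $Z^1$ be the shot noises with marks $M_k$ and $1$. For $|y/n-c|\le2\eta$, the function $\theta(a)=\mathsf X_t[Z^M+aZ^1-y/n]$ is convex and nondecreasing. Also $\theta(-1/n)\le X_t^y/n\le\theta(1/n)$. For $n\ge1/\eta$, it follows that
$$
|X_t^y-nx_t^{y/n}|\le(\theta(\eta)-\theta(0))/\eta.
$$
By (3) and the choice of $\eta$, the mean of the right side is bounded uniformly in $t$, $y$, and $n$. Hence $F^{(i)}(y)=n\Phi_i(y/n)+O(1)$ uniformly in this range.

*Comparison with the queue.* Let $|N-cn|\le\sqrt n$ with $n$ large. Apply Lemma 2 to $f_1$ and $f_2$ with $\delta=\eta n$. Here $\varepsilon=O(n^{-2})$ and $\sup_t\mathrm EV_t^{N-\delta}=O(n)$, so the last term in Lemma 2 is $O(1)$.

Since $0\le f_1-f_2\le\mathrm EB$, replacing $Y_t$ by $Q_t-N$ in this difference costs at most $\varepsilon\,\mathrm EB$. Letting $t\to\infty$ and dividing by $\mathrm EB=n\mathrm EM+O(1)$, we obtain
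$$
|\mathcal P_n(N)-\mathcal P(N/n)|\le\frac Cn+C\sum_{i=1}^2\mathrm E\big[\nabla^2_{(\Delta\wedge\delta)/n}\Phi_i(N/n)\big],\tag{14}
$$
with $C$ independent of $n$ and $N$. The $\Phi_i$ are locally Lipschitz and $\mathrm E\Delta=O(\sqrt n)$. This proves the first claim of (i).

*Regular capacities.* By Lebesgue's differentiation theorem for monotone functions, a convex function has a second-order Taylor expansion almost everywhere. Call $c$ *regular* if both $\Phi_i$ have one there. For regular $c$, there is a constant $L$ with
$$
0\le\Phi_i(c+u)-\Phi_i(c)-u\Phi_i'(c)\le Lu^2,\qquad|u|\le2\eta.
$$
Thus $\nabla^2_\epsilon\Phi_i(c+u)\le2L(u^2+\epsilon^2)$ when $|u|\le\eta$ and $0\le\epsilon\le\eta$. Since $\mathrm E\Delta^2=O(n)$, (14) gives
$$
\mathcal P_n(N)=\mathcal P(c)+\mathcal P'(c)\,\frac{N-cn}n+O(1/n),\tag{15}
$$
uniformly over $|N-cn|\le\sqrt n$. This completes (i).

*Staffing.* Let $E$ be the set of $c>c_0$ that are irregular or satisfy $\mathcal P'(c)=0$. The function $\mathcal P$ is monotone and locally Lipschitz, and $\int_E|\mathcal P'|=0$. So $\mathcal P(E)$ is a null set.

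For $\alpha\in(0,1)\setminus\mathcal P(E)$, every solution $c_\alpha$ is regular and has $\mathcal P'(c_\alpha)<0$. The solution is therefore unique. By (15), there is a fixed integer $k$ such that, for all large $n$,
$$
\mathcal P_n(\lceil c_\alpha n\rceil+k)<\alpha<\mathcal P_n(\lfloor c_\alpha n\rfloor-k).
$$
Monotonicity in $N$ proves (ii). ∎

## Appendix C. Proof of Theorem 4

Let $R=\lambda\mathrm EB/\mu$ and $\varrho=n\sqrt\lambda$. For $b>0$, consider the stationary processes
$$
\mathcal Z_\lambda=(Z-R)/\varrho,\qquad\chi_\lambda^b=X^{R+b\varrho}/\varrho,
$$
where dependence on $n$ is suppressed. We first show that $\chi^b_\lambda(0)\Rightarrow\chi^b$.

*Uniform integrability.* By (3) and the Pollaczek–Khinchine formula, $(X^{R+b\varrho})^+$ is stochastically bounded by a sum of $L$ independent copies of $B_e$. Here $B_e$ has density $\mathrm P(B>y)/\mathrm EB$, and $L$ is an independent geometric variable with mean $R/(b\varrho)=O(\sqrt\lambda)$.

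By Jensen's inequality, this sum divided by $\varrho$ is at most $(L/\sqrt\lambda)(B_e/n)$ in convex order. The first factor is bounded in $L^2$. The second is independent of it, and is uniformly integrable because $B/n\le M+1$ and $\mathrm EB/n\to\mathrm EM>0$. So the variables $\chi_\lambda^b(0)^+$ are uniformly integrable.

*Reduction to finitely many steps.* Let
$$
\mathsf X^{(k)}[z]=\sup_{1\le\kappa\le k}\mathrm E_\sigma\sum_{i<\kappa}z(-\sigma_i).
$$
Identity (1) holds on the whole line for bounded stopping times, since stationarity makes its terms almost surely integrable. Let $\kappa^*=\inf\{i\ge1:\chi_\lambda^b(-\sigma_i)\le0\}$. Applying (1) with $\kappa^*\wedge k$ to $\chi_\lambda^b$ and to $\chi_\lambda^{b/2}\ge\chi_\lambda^b$ gives
$$
0\le\chi_\lambda^b(0)-\mathsf X^{(k)}[\mathcal Z_\lambda-b]\le\mathrm E_\sigma\big[\mathbf 1\{\kappa^*>k\}\,\chi_\lambda^b(-\sigma_k)^+\big],\tag{16}
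$$
$$
\tfrac b2\,\mathrm E_\sigma[\kappa^*\wedge k]\le\chi_\lambda^{b/2}(0)-\chi_\lambda^b(0).
$$
The last difference has bounded mean, because $\mathrm E\chi_\lambda^b(0)\ge-b$. Hence $\{\kappa^*>k\}$ has probability $O(1/k)$ under the joint law of the input and the walk, uniformly along the sequence.

The variable $\chi_\lambda^b(-\sigma_k)$ has the law of $\chi_\lambda^b(0)$. By uniform integrability, the mean of the right side of (16) tends to zero uniformly as $k\to\infty$.

*The Gaussian limit.* Let $U_k$ be the sum of the laws of $-\sigma_0,\dots,-\sigma_{k-1}$. The functional $\mathsf X^{(k)}$ is Lipschitz on the separable Hilbert space $L^2(U_k)$.

Replacing $B_i(n)/n$ by $M_i$ in the centered process $\mathcal Z_\lambda$ causes an error whose mean square norm is at most $k/(\mu n^2)$. After this replacement, the centered shot noise is a square-integrable, $L^2(U_k)$-valued process with stationary independent increments in the parameter $\lambda$. The Hilbert space central limit theorem gives $\mathcal Z_\lambda\Rightarrow\mathcal Z$. Therefore $\mathsf X^{(k)}[\mathcal Z_\lambda-b]\Rightarrow\mathsf X^{(k)}[\mathcal Z-b]$.

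These limits increase to $\chi^b$ as $k\to\infty$, and $\mathrm E(\chi^b)^+<\infty$ by Fatou's lemma. Together with (16), this proves $\chi_\lambda^b(0)\Rightarrow\chi^b$.

*Continuity.* Almost surely, $b\mapsto\chi^b$ is finite and convex on $(0,\infty)$, hence continuous.

To see that $\chi^b$ has no atoms, let $\omega=W_0-W_{-1}$. On $(-\infty,0]$, write $\mathcal Z=\mathcal Z'+\omega e$, where $\mathcal Z'$ is independent of $\omega$ and
$$
e(s)=\sqrt{\mathrm EM^2}\int_{-1}^{s\vee(-1)}\bar G(s-u)\,du\ge0.
$$
Given $\mathcal Z'$, the variable $\chi^b$ is a supremum of affine functions of $\omega$ with slopes at least $e(0)>0$. It therefore takes any given real value for at most one $\omega$.

*Return to the queue.* Since $N=O(\lambda n)$, we have $\sqrt N/\varrho\to0$. Apply Theorem 1 with $\gamma_\infty$, and let $t\to\infty$ along the monotone construction of Appendix B.2. For $0<\eta<\beta$ and all $y$, this gives
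$$
\mathrm P\big(\chi_\lambda^{\beta+\eta}(0)>y\big)-o(1)\le\mathrm P\Big(\frac{Q-N}\varrho>y\Big)\le\mathrm P\big(\chi_\lambda^{\beta-\eta}(0)>y\big)+o(1).
$$
Passing to the limit and then letting $\eta\downarrow0$ proves both convergence statements.

The limiting probability is positive because $\chi^\beta\ge\mathcal Z(0)-\beta$. Finally, (13) gives $\mathrm E\chi_\lambda^\beta(0)^-=\beta$, and $\chi_\lambda^\beta(0)^-\le(\mathcal Z_\lambda(0)-\beta)^-$ is bounded in $L^2$. Hence $\mathrm E(\chi^\beta)^-=\beta>0$, so the limiting probability is less than one. ∎
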